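# Limited memory Broyden class methods with finite termination on quadratics plus an unknown nonlinear term of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buhmann and Siegel proved that their limited memory algorithm, with the BFGS update and exact line searches, minimizes a strictly convex quadratic $q$ in at most $L$ iterations, where $L$ is the number of distinct eigenvalues of the Hessian of $q$. We extend this theorem to all positive definite Broyden class updates and to functions $f(x)=q(x)+h(Bx)$, where $B$ has rank $r$ and none of $q,h,B,r$ is known. We assume that $f$ is continuously differentiable, has a compact level set, and is convex or has a locally Lipschitz gradient. A randomized modification of the algorithm, storing $2r+O(1)$ further vectors, reaches a stationary point with probability one after at most $(2r+1)(r+1)L$ exact searches in exact arithmetic. These are line searches, except for at most $r$ searches in subspaces of dimension at most $r$. For $r=0$ the iterates are those of the original algorithm. We show that searches of dimension $r$ cannot be avoided, and that methods confined to the span of their gradients may need $(r+1)L$ gradients. With exact searches in planes and in subspaces of dimension at most $6r$, finite termination extends to $F(q(x),Bx)$, where $F\in C^2$ is unknown and $\partial_1F>0$.

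**Keywords** Nonlinear optimization · Broyden class · Limited memory · Finite termination · Conjugate gradient method

## 1 Introduction

We seek a stationary point of a differentiable function $f$ of $n$ variables, where $n$ is so large that only a few vectors can be stored. A classical requirement on algorithms for this task is that they solve a model problem in finitely many steps. The model is usually a quadratic, and for a quadratic two stored vectors are as good as any larger number. In this paper we show that additional storage buys finite termination on a much larger class.

We start from Algorithm 7 of Buhmann and Siegel [5], whose work builds on Siegel [17]. It keeps an inverse Hessian approximation on the span of the current gradient and the last $m-1$ steps. We need it only while each new gradient is orthogonal to the stored vectors, and it then has the following coordinate-free form, $g^k$ being the gradient at $x^k$.

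**Algorithm 1**

Step 0 *Choose $x^0$ and $m\ge2$. Put $H^0:=I$ and $k:=0$.*

Step 1 *Stop if $g^k=0$. Otherwise put $d^k:=-H^kg^k$.*

Step 2 *Find $\alpha^k>0$ by an exact line search, and put $\delta^k:=\alpha^kd^k$, $x^{k+1}:=x^k+\delta^k$, $\gamma^k:=g^{k+1}-g^k$.*

Step 3 *Omitting the index $k$, form*

$$H_+:=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}-\psi\,(\gamma^TH\gamma)\,uu^T,\qquad u:=\frac{H\gamma}{\gamma^TH\gamma}-\frac{\delta}{\delta^T\gamma},\tag{1.1}$$

*with any $\psi=\psi^k$ that makes $H_+$ positive definite.*

Step 4 *Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{g^{k+1},\delta^k,\dots,\delta^{k-m+2}\}$, negative indices being ignored. Put $H^{k+1}:=\Pi H_+\Pi+I-\Pi$ and $k:=k+1$, and return to Step 1.*

The implementation in [5] takes $2mn+O(m^2)+O(n)$ multiplications per iteration. Theorem 1 of that paper states that, for $\psi^k=0$ and a strictly convex quadratic whose Hessian has $L$ distinct eigenvalues, the algorithm stops within $L$ iterations.

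Related results on limited memory methods also concern quadratics. Gill and Leonard [10] treat a reduced Hessian BFGS method with rescaling. Kolda, O'Leary and Nazareth [12] show that only BFGS retains termination when Broyden class matrices are rebuilt from stored pairs. Ek and Forsgren [8] and Bourhis et al. [4] identify further methods that reproduce conjugate gradients, and Ansari-Önnestam and Forsgren [2] dispense with exact line searches.

Beyond quadratics, termination is known for monotone functions of a quadratic (Abaffy and Sloboda [1]) and for conic functions (Davidon [6]). The closest work is that of Lukšan [13, 14], on functions of a quadratic and *one* linear form.

We allow any number of unknown linear forms, and consider

$$f(x)=q(x)+h(Bx),\qquad q(x)=\tfrac12x^TAx+b^Tx,\qquad \operatorname{rank}B=r.\tag{1.2}$$

Examples are quadratics with $r$ penalty or barrier terms for linear constraints. The algorithm sees only $f$ and its gradient. It cannot rely on probing for $B$ at the start, because a term such as $\max(0,c^Tx-\beta)^2$ is invisible until it becomes active, and by then most of the history has been discarded. We know of no earlier limited memory termination theorem for this class when $r\ge2$. We impose no nondegeneracy condition on $h$.

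In Sect. 2 we show that Algorithm 1 generates conjugate gradient directions for every $\psi^k$ while its gradients remain orthogonal. In Sect. 3 we show how two more stored vectors detect the first loss of orthogonality and turn it into a new vector of the row space of $B$. Section 4 contains the resulting algorithm and the main theorem. Lower bounds follow in Sect. 5, and Sect. 6 lets the quadratic enter nonlinearly too.

## 2 Broyden class updates with orthogonal gradients

We work in exact arithmetic and denote the initial point by $x^{\rm in}$. Our assumptions are as follows.

**(A1)** The function $f$ is continuously differentiable on an open convex set $\Omega$, and $\{x\in\Omega: f(x)\le f(x^{\rm in})\}$ is compact. Moreover, $f$ is convex or $\nabla f$ is locally Lipschitz.

**(A2)** There are a symmetric matrix $A$ with $L$ distinct eigenvalues, a vector $b$ and a subspace $W$ of dimension $r$ such that

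$$\nabla f(x)-Ax-b\in W,\qquad x\in\Omega.\tag{2.1}$$

For (1.2), $W$ is the row space of $B$. The matrix $A$ need not be definite.

An *exact search* over a half-line or an affine subspace through the current point returns a global minimizer of $f$ on the intersection of that set with $\Omega$. Ties are resolved by a fixed rule. Such a minimizer exists by (A1), because searches never increase $f$. An *iteration* consists of one search and the evaluation of the gradient at its result.

Let $V$ be the smallest $A$-invariant subspace containing $W$ and $Ax^{\rm in}+b$. The minimal polynomial of $A$ has degree $L$, so

$$N:=\dim V\le\min\{n,(r+1)L\}.\tag{2.2}$$

By (2.1), the gradient at any point of $x^{\rm in}+V$ lies in $V$. Consequently all points generated below lie in $x^{\rm in}+V$.

We apply Algorithm 1 on affine sets $x^0+Z^\perp$, where $Z$ is a subspace of $V$. Thus from now on

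$$g^k:=P\nabla f(x^k),$$

where $P$ is the orthogonal projector onto $Z^\perp$. One such application is called a *run*, and superscripts count from the start of the current run.

The next lemma does not use (A2). Its mechanism is that of Dixon's theorem [7] for full matrices; the additional point is that Step 4 does not interfere with it.

**Lemma 1** *Suppose that $g^0,\dots,g^k$ are nonzero and that $(g^j)^T\delta^i=0$ for $i<j\le k$. Then these gradients are mutually orthogonal. For $j\le k$, whatever the admissible parameters in (1.1), $d^j$ is a positive multiple of*

$$p^j:=-\|g^j\|^2\sum_{i=0}^j\frac{g^i}{\|g^i\|^2}.\tag{2.3}$$

*In particular, $\delta^0,\dots,\delta^k$ are linearly independent and*

$$(\gamma^i)^T\delta^k=0,\qquad i<k.\tag{2.4}$$

**Proof** We have $d^0=p^0$. Assume the orthogonality and the formula for the directions up to some $j<k$. Write $g=g^{j+1}$, $\delta=\delta^j=cp^j$ and $\gamma=\gamma^j$.

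The vectors $\delta^0,\dots,\delta^j$ span the same space as $g^0,\dots,g^j$. By hypothesis $g$ is orthogonal to this space, and by Step 4 the matrix $H^j$ is the identity on its orthogonal complement. Hence

$$H^jg=g,\qquad H^j\gamma=g+\delta/\alpha^j,\qquad \delta^T\gamma=c\|g^j\|^2,\qquad \gamma^Tg=\|g\|^2 .$$

The sum of the first two terms of (1.1) therefore maps $g$ to

$$g-\frac{\|g\|^2}{\|g^j\|^2}\,p^j=-p^{j+1}.$$

Both $u$ and $p^{j+1}$ belong to $\operatorname{span}\{g,\delta\}$ and are orthogonal to $\gamma$. Since $\delta^T\gamma\ne0$, the vector $u$ is a multiple of $p^{j+1}$, and hence so is $H_+g$.

As $m\ge2$, the projector $\Pi$ fixes $g$ and $p^{j+1}$, which gives $H^{j+1}g=H_+g$. Thus $d^{j+1}$ is a multiple of $p^{j+1}$. The multiple is positive because both vectors have a negative inner product with $g$. This completes the induction.

Finally, $(g^i)^Tp^k=-\|g^k\|^2$ for all $i\le k$, which implies (2.4). □

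## 3 Detecting the nonlinear directions

A run cannot last longer than $N$ iterations while its gradients are orthogonal. Hager and Zhang [11] monitor the loss of orthogonality against the stored directions, but we must monitor it against the discarded ones too. We do so with a random checksum, in the manner of Freivalds [9].

When the check fails, we compare the gradient at a random mean of the iterates with the same mean of their gradients. This resembles the linearity test of Blum, Luby and Rubinfeld [3]. The symmetry of second derivatives will show that a single trial suffices.

**Algorithm 2** *As Algorithm 1 on $x^0+Z^\perp$, with the following addition. Draw new independent weights $\xi_0,\xi_1,\dots$, uniformly distributed on $(0,1)$, and update recursively the means*

$$\bar x^k:=\frac{\sum_{j\le k}\xi_jx^j}{\sum_{j\le k}\xi_j},\qquad \bar g^k:=\frac{\sum_{j\le k}\xi_jg^j}{\sum_{j\le k}\xi_j}.$$

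*After Step 2 insert*

Step 2a *If*

$$(\bar x^{k+1}-x^{k+1})^Tg^{k+1}\ne0,\tag{3.1}$$

*then end the run at $x^{k+1}$ and return $w:=P\nabla f(\bar x^{k+1})-\bar g^{k+1}$.*

We call the run *completed* if it stops in Step 1, and *interrupted* if it stops in Step 2a.

We shall use Alexandrov's theorem in the following form [16, Theorem 13.51]: the gradient of a differentiable convex function is differentiable almost everywhere, with a symmetric derivative. The same holds for a function with a locally Lipschitz gradient, since locally it becomes convex on adding a multiple of $\|x\|^2$.

We also use the fact that two maps which agree on a measurable set $E$, and are differentiable at a point $x\in E$ of Lebesgue density one, have the same derivative there. Otherwise their difference would be nonzero near $x$ throughout an open cone with vertex $x$.

**Lemma 2** *Assume (A1) and (A2). Let $Z\subset W$, and let $x^0\in x^{\rm in}+V$ satisfy $f(x^0)\le f(x^{\rm in})$. With probability one, Algorithm 2 ends within $N-\dim Z$ iterations and, if it is interrupted, returns a vector $w\in W\setminus Z$.*

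**Proof** Consider the iterates without Step 2a; they do not depend on the weights. Let $K$ be the first index for which $g^K$ is zero or is not orthogonal to all earlier steps. By Lemma 1, $g^0,\dots,g^{K-1}$ are nonzero orthogonal vectors in $V\cap Z^\perp$. Hence $K$ exists and $K\le N-\dim Z$.

Before $x^K$ is reached, (3.1) never holds. If $g^K=0$, the run is completed at $x^K$. Otherwise the quantity tested at $x^K$ is a positive multiple of

$$\sum_{j<K}\xi_j\,(x^j-x^K)^Tg^K .$$

This is a nonzero linear form in the weights, so the run is interrupted at $x^K$ with probability one.

The affine part of (2.1) cancels in the definition of $w$. Since $Z\subset W$, this gives $w\in PW=W\cap Z^\perp$. It remains to prove that $w\ne0$ with probability one.

By Lemma 1, the points $x^0,\dots,x^K$ are the vertices of a $K$-dimensional simplex in $\Omega$, whose affine hull $X$ lies in $x^0+Z^\perp$. Let $G$ be the affine map on $X$ with $G(x^j)=g^j$. Then

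$$w=P\nabla f(\bar x^K)-G(\bar x^K),$$

and $\bar x^K$ has a density on the simplex.

Suppose that $P\nabla f=G$ on a subset $E$ of the simplex of positive $K$-dimensional measure. Choose a density point of $E$ at which the gradient of $f|_X$ has a symmetric derivative. The linear part of $G$ maps $\delta^j$ to $\gamma^j$, so comparison of derivatives at that point gives

$$(\delta^i)^T\gamma^j=(\gamma^i)^T\delta^j,\qquad i,j<K .$$

For $i<K-1$ we deduce from (2.4) that

$$(\delta^i)^Tg^K=(\delta^i)^T\gamma^{K-1}=(\gamma^i)^T\delta^{K-1}=0 .$$

The exact line search gives $(\delta^{K-1})^Tg^K=0$ as well. This contradicts the choice of $K$, so the set where $P\nabla f=G$ has measure zero. □

## 4 Derivation of a terminating algorithm

Either outcome of a run is useful. An interrupted run enlarges the known part $Z$ of $W$. A completed run ends at a point whose gradient lies in $Z$, and which therefore belongs to the affine set

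$$\mathcal M:=\{x: Ax+b\in W\}.$$

This set contains all stationary points of $f$, and it does not depend on $Z$. Points found early thus remain useful when $Z$ grows.

For known $W$, minimizing on parallel subspaces and then over the affine hull of the results is a form of block elimination, familiar for one linear form from the conic algorithms [6, 14]. The next algorithm carries this out while $W$ is being discovered.

**Algorithm 3**

Step 0 *Put $x:=x^{\rm in}$, $Z:=\{0\}$ and $Y:=\emptyset$.*

Step 1 *Apply Algorithm 2 from $x$, and replace $x$ by the last iterate. If the run was interrupted, put $Z:=Z+\operatorname{span}\{w\}$ and repeat Step 1.*

Step 2 *Add $x$ to $Y$. If $Y$ has more than one point, replace $x$ by the result of an exact search over the affine hull $\operatorname{aff}Y$. Put $e:=\nabla f(x)$, and stop if $e=0$.*

Step 3 *Put $Z:=Z+\operatorname{span}\{e\}$, replace $x$ by the result of an exact line search along $-e$, and return to Step 1.*

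The algorithm uses none of $A,b,W,r,L$, and the function values at its iterates never increase.

**Theorem 1** *Assume (A1) and (A2). Let $m\ge2$, and let the $\psi^k$ be arbitrary subject to positive definiteness. With probability one, Algorithm 3 stops at a stationary point of $f$ after at most*

$$(2r+1)N\le(2r+1)(r+1)L\tag{4.1}$$

*iterations. This point is a global minimizer if $f$ is convex.*

*All searches are line searches, except for at most $r$ searches of dimension at most $r$. Besides the gradients at the iterates, at most $r$ gradients are evaluated. The storage is $(m+2r)n+O(m^2)+O(n)$ numbers.*

*If $r=0$, the iterates are those of Algorithm 1, which stops within $L$ iterations.*

**Proof** We first show that $Z\subset W$ and $Y\subset\mathcal M$ throughout. Step 1 preserves the first inclusion, by Lemma 2. At the end of a completed run we have $\nabla f(x)\in Z\subset W$, so $x\in\mathcal M$ by (2.1). Since $\mathcal M$ is affine, the point found in Step 2 also lies in $\mathcal M$. By (2.1) again, $e\in W$, so Step 3 preserves $Z\subset W$.

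Each interruption increases $\dim Z$. Hence at most $r$ runs are interrupted.

To count the completed runs, let $y_0,y_1,\dots$ be their end points, and let $e_j$ be the gradient found in Step 2 after $y_j$ has been added. This gradient is orthogonal to the directions of $\operatorname{aff}\{y_0,\dots,y_j\}$. If $e_j\ne0$, Step 3 strictly decreases $e_j^Tx$. The subsequent runs leave $e_j^Tx$ unchanged, because $e_j\in Z$. Therefore

$$e_j^T(y_i-y_0)=0\quad(i\le j),\qquad e_j^T(y_{j+1}-y_0)\ne0.\tag{4.2}$$

Suppose that $e_0,\dots,e_j$ are nonzero and $\sum_{i\le j}c_ie_i=0$. Taking inner products with $y_1-y_0,\dots,y_j-y_0$ in turn gives $c_0=\dots=c_{j-1}=0$, and then $c_j=0$. The nonzero vectors $e_j$ are thus linearly independent elements of $W$. It follows that the algorithm stops with $e_s=0$ for some $s\le r$.

There are consequently at most $2r+1$ runs. Each uses new weights, so Lemma 2 applies conditionally on the preceding calculation, and all its conclusions hold together with probability one.

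The first run takes at most $N$ iterations. Every later run takes at most $N-1$, because then $Z\ne\{0\}$. Steps 2 and 3 each contribute $s$ searches, those of Step 2 having dimension at most $s$. The total is at most

$$N+2r(N-1)+2r=(2r+1)N .$$

An additional gradient is needed only at an interruption. Besides the storage of Algorithm 1, we keep an orthonormal basis of $Z$, at most $r+1$ points of $Y$, and the two means.

If $r=0$, then $W\setminus Z$ is empty. In the proof of Lemma 2 we must therefore have $g^K=0$, with $K\le L$, and this does not depend on the weights. □

We add three observations.

- The theorem of Buhmann and Siegel is the case where $r=0$, $\psi^k=0$ and $A$ is positive definite. The restriction to BFGS is thus unnecessary even for their unmodified algorithm, in contrast to the methods studied in [12].
- For $r=1$ only line searches occur. A strictly convex quadratic plus any differentiable convex function of one unknown linear form is minimized, with probability one, in at most $6L$ of them.
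- An iteration within a run costs $2(m+r)n+O(m^2)+O(n)$ multiplications, apart from the evaluations of $f$ and its gradient.

## 5 Lower bounds

We now show that, for fixed $r$, the bound (4.1) has the right order in $L$, and that the dimension of the searches cannot be lowered.

**Theorem 2**

(a) *For all $r\ge0$ and $L\ge1$ there are a strictly convex function of the form (1.2) and a point $x^{\rm in}$ with the following property. Any method whose points lie in $x^{\rm in}$ plus the span of the gradients evaluated earlier needs at least $(r+1)L$ gradients to reach the minimizer.*

(b) *Let $n=r\ge1$. Consider any method, possibly randomized, that obtains information only from exact searches over closed convex sets of dimension less than $r$, single points included. Each search returns a point, its function value and its gradient. For every $K$ there is a smooth uniformly convex $f$, satisfying (A2) with $L=1$, for which with probability greater than $1/2$ none of the first $K$ returned points is the minimizer.*

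**Proof** (a) Let $n=(r+1)L$, and take an orthonormal basis $v_{ji}$, where $1\le j\le L$ and $0\le i\le r$. Define

$$Av_{ji}:=j\,v_{ji},\qquad c_i:=\sum_{j=1}^Lv_{ji},\qquad f(x):=\tfrac12x^TAx+\frac\varepsilon2\sum_{i=1}^r i\,(c_i^Tx)^2 .$$

The compression of $\sum_i i\,c_ic_i^T$ to each eigenspace of $A$ is $\operatorname{diag}(0,1,\dots,r)$. Hence the Hessian $\tilde A$ of $f$ has the eigenvalues $j+\varepsilon i+O(\varepsilon^2)$, which are distinct for small $\varepsilon>0$.

Choose $x^{\rm in}$ with a nonzero component along every eigenvector of $\tilde A$. After $k$ gradients, every available point has the form $\pi(\tilde A)x^{\rm in}$, where $\pi$ is a polynomial of degree at most $k$ with $\pi(0)=1$. This point is the minimizer $0$ only if $\pi$ has $n$ distinct zeros, so $k\ge n$.

(b) With $W=\mathbb R^n$ and $A=I$, condition (A2) holds for every $f$. We use induction on $K$, the case $K=0$ being trivial.

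Let $f$, with minimizer $x^*$, have the stated property for $K$. For a sufficiently small closed ball about $x^*$, the event $\mathcal E$ that the first $K$ returned points lie outside the ball still has probability greater than $1/2$. Let $\chi$ be smooth, supported in the ball and equal to one near $x^*$. For every $x'$ sufficiently close to $x^*$, the function

$$\tilde f(x):=f(x)-\chi(x)\,\nabla f(x')^T(x-x^*)$$

is uniformly convex and has the minimizer $x'$.

Apply the method to $\tilde f$ with the same random numbers. On $\mathcal E$ the first $K$ answers are unchanged, because each is determined by the first order optimality condition at a point near which $\tilde f=f$. These answers differ from $x'$, and the next search set does not depend on $x'$.

That set has Lebesgue measure zero. By Fubini's theorem, for almost every $x'$ the probability that $\mathcal E$ occurs and the set contains $x'$ is zero. Any such $x'$ gives the assertion for $K+1$. □

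## 6 Nonlinear scaling of the quadratic part

Finally we consider

$$f(x)=F(q(x),Bx),\qquad F\in C^2,\qquad \partial_1F>0,\tag{6.1}$$

where $\partial_1$ denotes the derivative with respect to the first argument. For $r=0$ and $r=1$ this includes the models of [1] and [14], respectively. With $W$ again the row space of $B$, we have

$$\nabla f(x)=\sigma(x)\theta(x),\qquad \theta(x)-Ax-b\in W,\tag{6.2}$$

where $\sigma=\partial_1F>0$ and $\theta$ are continuously differentiable. Gradients on $x^{\rm in}+V$ still lie in $V$.

Since $\sigma$ is unknown, we can no longer form a vector of $W$ from a mean of gradients. It is enough, however, to find a few vectors whose *span* supplies one. For the runs we use the memory gradient iteration of Miele and Cantrell [15], which is insensitive to the lengths of the gradients.

**Algorithm 4** *As Algorithm 3, with two changes to the runs.*

(i) *Obtain $x^{k+1}$ by an exact search over $x^k+\operatorname{span}\{g^k,\delta^{k-1}\}$, where $\delta^{-1}:=0$. Retain the test (3.1).*

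(ii) *If the run is interrupted at $x^K$, repeat it from its start to find an index $i$ with $(\delta^i)^Tg^K\ne0$. Using new random weights, form a mean $\tilde x$ of the distinct points among*

$$x^i,\quad x^{i+1},\quad x^{K-2},\quad x^{K-1},\quad x^K.\tag{6.3}$$

*Instead of $w$, add to $Z$ the gradients at these points and at $\tilde x$. Start the next run from $x^K$.*

**Theorem 3** *Let $f$ satisfy (A1) and have the form (6.1), where $B$ has rank $r$ and the Hessian of $q$ has $L$ distinct eigenvalues. With probability one, Algorithm 4 stops at a stationary point after at most $(8r+1)N+12r$ iterations, where $N\le(r+1)L$. Its searches have dimension at most $\max\{2,6r\}$, and it stores $12rn+O(n)$ numbers.*

**Proof** Consider one run and define $K$ as in Lemma 2. For $j<K$ we have $f(x^{j+1})<f(x^j)$, whereas $x^j$ minimizes $f$ on $x^j+\operatorname{span}\{\delta^{j-1}\}$. The coefficient of $g^j$ in $\delta^j$ is therefore nonzero. By induction, the steps up to $\delta^j$ span the same space as $g^0,\dots,g^j$, these gradients are orthogonal, and

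$$(g^j)^T\delta^j\ne0,\qquad j<K.\tag{6.4}$$

As before, $K\le N$, and with probability one the run ends at $x^K$.

Suppose that it is interrupted. The last search makes $g^K$ orthogonal to $\delta^{K-1}$ and $\delta^{K-2}$, so $i\le K-3$. Let $X$ be the affine hull of the points (6.3), and let $T\subset Z^\perp$ be its direction space. The distinct points in (6.3) are affinely independent. Let $G$ be the affine map on $X$ that interpolates $P\theta$ at them, and let $M:T\to T$ be its linear part followed by orthogonal projection onto $T$. Each interpolated value $G(x^j)$ is a positive multiple of $g^j$.

*The map $M$ is not symmetric.* The vector $g^{K-1}$ lies in $T$, being a combination of $\delta^{K-1}$ and $\delta^{K-2}$. Since $i\le K-3$, the orthogonality relations give

$$(g^{K-1})^TM\delta^i=0,\qquad (\delta^i)^TM\delta^{K-2}=0 .$$

If $M$ were symmetric, it would follow that $(\delta^i)^TM\delta^{K-1}=0$. But this number equals $(\delta^i)^TG(x^K)$, which is nonzero.

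*The set $E$ of points of $X\cap\Omega$ where $P\theta=G$ has measure zero in $X$.* Suppose otherwise. Let $t(x)$ be the projection of $\theta(x)$ onto $T$, and let $a(x)$ be the gradient of $\sigma|_X$. The gradient of $f|_X$ is $\sigma t$, and at density points of $E$ the derivative of $t$ is $M$. Symmetry of the Hessian of $f|_X$ gives, at these points,

$$\sigma\,(M-M^T)=a\,t^T-t\,a^T .$$

Since $M\ne M^T$, the range of $M-M^T$ is a plane, and it contains $t(x)$. The projection of $G(x)$ onto $T$ thus lies in this fixed plane on a set of positive measure. As $G$ is affine, it does so on all of $X$.

However, the projections of $g^i,g^{K-2},g^{K-1}$ onto $T$ are linearly independent. Indeed, their inner products with $\delta^i,\delta^{K-2},\delta^{K-1}$ form a triangular matrix, whose diagonal is nonzero by (6.4). This contradiction proves the claim.

With probability one, therefore, $P\theta(\tilde x)-G(\tilde x)$ is nonzero. By (6.2) it lies in $PW$, and it is a combination of the projected gradients at the six points used in (ii). Hence the enlarged space $Z$ contains a vector of $W$ that was not in $Z$ before. There are thus at most $r$ interruptions, and each increases the dimension of $U:=W+Z$ by at most five.

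At the end $y$ of a completed run, (6.2) gives $Ay+b\in U$. As $U$ never shrinks, the same inclusion holds on $\operatorname{aff}Y$. The vector $e$ of Step 2 therefore lies in $U$, and Step 3 leaves $U$ unchanged. Consequently $\dim U\le6r$ throughout.

Relations (4.2) hold as before, so at most $6r$ of the vectors $e_j$ are nonzero. There are thus at most $6r+1$ completed runs, at most $r$ interrupted runs, each executed at most twice, and at most $12r$ searches in Steps 2 and 3. This gives the bound on the iterations. The remaining bounds follow from $\dim Z\le6r$ and $|Y|\le6r+1$. □

## 7 Conclusions and observations

The termination property of the algorithm of Buhmann and Siegel does not depend on the BFGS update. After a randomized modification, it does not depend on the objective function being quadratic either. Each unknown nonlinear direction in (1.2) costs two stored vectors and at most two further runs, and the bound on the number of iterations is independent of $n$, of the conditioning and of $h$.

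Our bounds in Theorems 1 and 2(a) differ by a factor of about $2r+1$. We do not know whether this factor can be removed with the same storage, or whether a deterministic method attains (4.1).

Like the theorem they extend, our results assume exact arithmetic and exact searches. A practical code would need tolerances in (3.1) and in the stopping tests. We have not analysed their effect, and we report no numerical experiments.
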